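# A Computational Gibbard–Satterthwaite Theorem for Aggregation of Binary Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A society of $n\ge2$ voters has to choose a feasible combination of yes/no positions on $m$ issues. The weakest notion of strategy-proofness in this model forbids only *full manipulations*, in which a voter gains on some issue and loses on none. Dokow and Falik showed that every evaluation space has an anonymous aggregator with no full manipulation. We show that dictatorship returns when the aggregator has to be computed efficiently. Our results concern deterministic aggregators and hold for every fixed $n$.

First, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, every polynomial-size method for aggregating under 3-CNF constraints that is free of full manipulations is a dictatorship on infinitely many constraints with 24 feasible evaluations. No other axiom is assumed, and the complexity assumption is necessary. Second, if constraints may use auxiliary variables and $\mathrm P\ne\mathrm{NP}$, every such polynomial-time method is a dictatorship on some description of *each* space with at least three issues. Third, with no complexity assumption, consider a random space of density $\rho\ge 2^{-cm}$, where $c>0$ depends on $n$. With high probability, $O(m/\rho)$ feasibility queries suffice for an anonymous aggregator that respects unanimity on each issue and has no full manipulation. Every aggregator with these last two properties that is computed by a program of subexponential length with $o(1/\rho)$ queries follows a single voter on almost all profiles.

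## 1 Introduction

In the aggregation of binary evaluations, a set $X\subseteq\{0,1\}^m$ lists the permissible combinations of positions on $m$ issues. Each voter reports an element of $X$, and an aggregator returns an element of $X$. Dokow and Falik [DF12] asked what becomes of the Gibbard–Satterthwaite theorem [Gib73, Sat75] in this model. If a gain on one issue counts as a manipulation regardless of the losses on others, then many spaces force dictatorship [DL07, NP10]. If only gains without losses count, then no space with two or more points does. Two anonymous aggregators are full-manipulation-free (FMF) on every $X$: the nearest neighbour correction of majority, and the social welfare maximizer.

Both aggregators solve an optimization problem over $X$. This difficulty looks avoidable. The voters themselves supply feasible points, so a feasible outcome is always at hand, and freedom from full manipulation does not ask for an optimal outcome. One might expect some simpler rule to achieve it.

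We prove that in general there is no such rule other than dictatorship. Freedom from full manipulation, non-dictatorship and efficient computation can be achieved two at a time, but under standard complexity assumptions they cannot be achieved together. A full manipulation is also a partial manipulation and a Hamming manipulation, so the impossibility applies to all three notions of [DF12].

### 1.1 Presentations of an evaluation space

To discuss computation, we must say how $X$ is given. We consider three ways.

- **Constraints on the issues:** $X$ is the set of solutions of a 3-CNF formula whose variables are the issues. Anyone can check whether an evaluation is feasible.

- **Constraints with auxiliary variables:** the formula may mention variables on which no vote is taken. An evaluation is feasible if it extends to a solution. This is a standard way to present judgment aggregation problems [dH18].

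- **Feasibility queries:** the aggregator may ask whether an evaluation of its choice belongs to $X$. This lets us study typical spaces, which have no short description.

### 1.2 Strategy-proofness and computation

For rankings, freedom from full manipulation is the betweenness strategy-proofness of Bossert and Sprumont [BS14]. Impossibility theorems are known for the stronger Hamming notion. Dokow, Feldman, Meir and Nehama [DFMN12] show that onto strategy-proof rules on long cycles are nearly dictatorial. Eberl and Lederer [EL26] rule out anonymous, unanimous, strategy-proof rank aggregation for five or more alternatives and an even number of voters.

Our proofs pass through aggregators that always return one of the reports. These were studied by Grandi and Endriss [GI13, EG14]. The closest earlier result to our Theorem 3.2 is due to Athanasoglou, Bonkoungou and Ehlers [ABE25]: on rankings, such an aggregator cannot be both anonymous and Hamming strategy-proof. For four or more alternatives, Theorem 3.2 weakens the incentive condition to FMF and strengthens the conclusion to dictatorship.

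Many particular judgment aggregation rules are hard to compute [EHLS20], and de Haan [dH18] identifies constraint languages on which some of them become easy. Our lower bounds apply to all FMF rules at once. For mechanisms with payments, conflicts between truthfulness and efficient approximation were established by Papadimitriou, Schapira and Singer [PSS08] and by Dobzinski and Vondrák [DV12]. Here there are no payments, and no approximation guarantee is assumed. The idea that a computational requirement can restore a dictator appears in Mihara's work on Arrow's theorem for infinite societies [Mih97].

### 1.3 Example of a manipulation

Consider the rule that returns the report with the least total Hamming distance to the other reports, breaking ties in favour of the first voter. It is feasible and efficient on every space. Take $X=\{0,1\}^3$.

| | True opinions | Voter 2 misreports |
|---|---|---|
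| Voter 1 | 100 | 100 |
| Voter 2 | 010 | 000 |
| Voter 3 | 001 | 001 |
| Outcome | 100 | 000 |

Table 1: A full manipulation by proposing a compromise

Voter 2 gains on the first issue and loses on none. She succeeds by proposing a compromise that the rule had not considered. Our results show that this is the general obstacle: on suitable spaces, an aggregator that cannot find feasible compromises by itself must be dictatorial or manipulable.

### 1.4 Structure of the paper and results

#### 1.4.1 Structure

Section 2 gives the model and the aggregator used in all our positive statements. Section 3 proves a combinatorial impossibility theorem. Section 4 applies it to spaces given by formulas, and Section 5 applies it to random spaces.

#### 1.4.2 Results

Throughout, aggregators are deterministic and $n\ge2$ is fixed.

- **Selective aggregators** (Theorem 3.2). Under two geometric conditions on the space, an FMF aggregator that always returns one of the reports is dictatorial.

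- **3-CNF constraints** (Theorem 4.1). Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, every polynomial-size aggregation scheme is dictatorial or fully manipulable on infinitely many formulas with 24 solutions. If $\mathrm{NP}\subseteq\mathrm{P/poly}$, there is a polynomial-size anonymous FMF scheme.

- **Auxiliary variables** (Theorem 4.3). Unless $\mathrm P=\mathrm{NP}$, every polynomial-time FMF scheme is dictatorial on some description of each space with $m\ge3$. This gives a dichotomy for finite Boolean constraint languages with constants and auxiliary variables.

- **Random spaces** (Theorem 5.1). For almost every space of density $\rho\ge2^{-cm}$, an FMF aggregator that respects unanimity on each issue, and is computed by a program of subexponential length with $q\geq1$ queries, is dictatorial outside a fraction $O(q\rho)$ of the profiles. An anonymous one needs only $O(m/\rho)$ queries, so the threshold is determined up to a factor $O(m)$.

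The impossibility does not extend to presentations in which the feasibility of *partial* evaluations is easy to test, such as the usual presentation of rankings. For these, Proposition 2.3 gives an efficient anonymous FMF aggregator.

## 2 The setting

The society is $N=\{1,\dots,n\}$. An *evaluation space* is a non-empty set $X\subseteq\{0,1\}^m$, and an *aggregator* is a map $f:X^n\to X$. We write a profile as $\mathbf x=(x^1,\dots,x^n)=(x^i,x^{-i})$, with subscripts for issues. The smallest subcube containing the entries of $\mathbf x$ is denoted $\operatorname{box}(\mathbf x)$, and likewise for a set of points.

**Definition 2.1:** An aggregator is

- *anonymous* if it is invariant under permutations of the voters;
- *Pareto* if it respects unanimity on each issue, that is, $f(\mathbf x)\in\operatorname{box}(\mathbf x)$ for all $\mathbf x$;
- *selective* if $f(\mathbf x)\in\{x^1,\dots,x^n\}$ for all $\mathbf x$;
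- *dictatorial* if there is a voter $i$ with $f(\mathbf x)=x^i$ for all $\mathbf x$. ∎

### 2.1 Strategic voting

Let $[x,y]$ be the set of vectors that lie between $x$ and $y$ in every coordinate, and let $(x,y)=[x,y]\setminus\{x,y\}$.

**Definition 2.2: Full manipulation** [DF12]. Let $z=f(\mathbf x)$ and $w=f(y,x^{-i})$. The report $y$ is a *full manipulation* by voter $i$ if $w\ne z$ and $w\in[x^i,z]$. An aggregator with no full manipulation is *FMF*. ∎

The following is a Pareto variant of the nearest neighbour aggregator of [DF12, Theorem 4.2]. Let $\operatorname{maj}$ be issue-wise majority, with ties resolved to $0$. For positive weights $\omega$, put $d_\omega(x,y)=\sum_j\omega_j|x_j-y_j|$. Define $f_\omega(\mathbf x)$ to be the point of $X\cap\operatorname{box}(\mathbf x)$ that is $d_\omega$-nearest to $\operatorname{maj}(\mathbf x)$, with ties broken lexicographically.

**Proposition 2.3:** *On every space, $f_\omega$ is anonymous, Pareto and FMF. For $\omega_j=2^{-j}$, it can be computed with at most $m$ tests of whether a partial evaluation extends to a point of $X$.*

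**Proof:** The first two properties are immediate. Suppose that $z=f_\omega(\mathbf x)$ and $w=f_\omega(\mathbf x')$ form a full manipulation, where $\mathbf x'=(y,x^{-i})$. Let $D$ be the set of issues on which $w$ and $z$ differ, so that $x^i=w$ on $D$.

We have $w\in[x^i,z]\subseteq\operatorname{box}(\mathbf x)$. We also have $z\in\operatorname{box}(\mathbf x')$: outside $D$ it agrees with $w$, and for $j\in D$ the position $z_j$ is held by a voter other than $i$. So both points are candidates at both profiles. For $j\in D$, the change of report can move the majority only from $w_j$ to $z_j$. Since $z$ beats $w$ at $\mathbf x$, it also beats $w$ at $\mathbf x'$, a contradiction.

If $\omega_j=2^{-j}$, each issue outweighs all later ones together. We therefore fix the unanimous issues and go through the others in order, adopting the majority position whenever the resulting partial evaluation is feasible. ∎

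### 2.2 Aggregation schemes

Suppose that spaces $X(C)$ are described by formulas $C$ from some language.

**Definition 2.4: Scheme.** A *scheme* $F$ assigns an aggregator $F_C$ on $X(C)$ to every $C$ with $X(C)\neq\emptyset$. It is FMF, anonymous or Pareto if every $F_C$ is. It is *polynomial-time* if $(C,\mathbf x)\mapsto F_C(\mathbf x)$ is computable in polynomial time, and *polynomial-size* if this map has polynomial-size circuits. Nothing is required on infeasible profiles. ∎

Every polynomial-time scheme is polynomial-size.

## 3 Selective aggregators

### 3.1 Motivation

An aggregator that cannot find any feasible point besides the reports is selective. This alone does not force dictatorship: the median on a line is selective and FMF. We give two geometric conditions under which it does.

In this section, a space is any finite set $K\subseteq\mathbb R^M$ and intervals are taken within $K$. The definitions of selective, dictatorial and FMF aggregators are unchanged. We write $\langle x,y\rangle$ for an ordered pair of distinct points.

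**Definition 3.1:** The *sliding graph* of $K$ has the pairs $\langle x,y\rangle$ as vertices. For each $w\in(x,y)$ it has the arcs
$$\langle x,w\rangle\to\langle x,y\rangle\to\langle w,y\rangle .$$
The space is *mobile* if this directed graph is strongly connected. A *tripod* is a set of three points such that $(x,y)\cap(x,z)\ne\emptyset$ for every ordering $x,y,z$ of them. ∎

### 3.2 Impossibility theorem

**Theorem 3.2:** *If $K$ is mobile and contains a tripod, then every selective FMF aggregator $f:K^n\to K$ is dictatorial.*

**Proof:** If the outcome is $z$ and a voter changes her report to $z$, the outcome remains $z$. Otherwise a voter whose true opinion is $z$ could manipulate by making the old report. We call this change *joining* the outcome.

*Step 1: profiles with two camps.* For $\emptyset\ne S\subsetneq N$, let the voters in $S$ report $x$ and the others report $y\neq x$. Put $W_S\langle x,y\rangle=1$ if the outcome is $x$, and $0$ if it is $y$.

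Let $w\in(x,y)$, and suppose that the outcome is $x$. Move the voters outside $S$ from $y$ to $w$, one at a time. After each move the outcome lies in $\{x,w,y\}$. A change from $x$ to $w$ or $y$ would be a full manipulation by the mover, so the outcome stays $x$. Symmetrically, if the outcome is $y$, it stays $y$ as the voters in $S$ move from $x$ to $w$. Hence
$$W_S\langle x,w\rangle\ \ge\ W_S\langle x,y\rangle\ \ge\ W_S\langle w,y\rangle .$$
Thus $W_S$ does not increase along arcs, and by mobility it is constant. Call $S$ *winning* if the constant is $1$ and *losing* otherwise. Call $N$ winning and $\emptyset$ losing. Exactly one of $S$ and $N\setminus S$ is winning.

*Step 2: if all members of a winning set report $x$, the outcome is $x$.* If the outcome were $z\ne x$, all other voters could join it, contradicting Step 1. It follows that supersets of winning sets are winning, and subsets of losing sets are losing.

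In the next two steps, $N$ is partitioned into $S_1,\{i\},S_2$, where $S_1$ and $S_2$ are losing.

*Step 3: if $S_1$ reports $x$, $S_2$ reports $y$, and $i$ reports $w\in(x,y)$, the outcome is $w$.* For $T\subseteq S_1\cup S_2$, consider the profile in which the members of $T$ keep these reports and everyone else reports $w$. If the claim fails, there is a minimal $T$ for which the outcome is not $w$. By symmetry, assume that this outcome is $x$.

A voter in $T\cap S_2$ could, by minimality, obtain $w\in(y,x)$ by reporting $w$. This is a full manipulation, so $T\subseteq S_1$. Then $N\setminus T$ is winning and reports $w$, contradicting Step 2.

*Step 4: if $\{x,y,z\}$ is a tripod, $S_1$ reports $x$, $S_2$ reports $y$, and $i$ reports $z$, the outcome is $z$.* Suppose that the outcome is $x$, and choose $w\in(x,y)\cap(x,z)$. By Step 3, voter $i$ obtains $w$ by reporting it, which is a full manipulation. The outcome $y$ is excluded in the same way.

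*Step 5: some voter is winning on her own.* Let $U$ be a minimal winning set, and suppose that it contains distinct voters $i,j$. The sets $U\setminus\{i\}$, $U\setminus\{j\}$ and $N\setminus U$ are losing. Take a tripod $\{a,b,c\}$. Step 4 gives the outcomes in Table 2.

| | $i$ | $U\setminus\{i,j\}$ | $j$ | $N\setminus U$ | Outcome |
|---|---|---|---|---|---|
| Profile 1 | $a$ | $b$ | $b$ | $c$ | $a$ |
| Profile 2 | $a$ | $a$ | $b$ | $c$ | $b$ |

Table 2: Two profiles on a tripod

Profile 2 is obtained from Profile 1 by letting voters join the outcome, so its outcome must be $a$. This is a contradiction. Hence $U$ consists of one voter, who is a dictator by Step 2. ∎

### 3.3 Examples

#### 3.3.1 Cubes and rankings

**Corollary 3.3:** *Every selective FMF aggregator on $\{0,1\}^m$ with $m\ge3$, or on the rankings of at least four alternatives, is dictatorial.*

**Proof:** Both spaces are closed under the complement $x\mapsto\bar x$, and $[x,\bar x]$ is the whole space. If $y\ne\bar x$, there are arcs $\langle\bar y,y\rangle\to\langle x,y\rangle\to\langle x,\bar x\rangle$. So every pair can reach, and be reached from, an antipodal pair. The same arcs connect any two antipodal pairs with different underlying sets, and hence connect all antipodal pairs. Both spaces are therefore mobile. Each contains a point with three neighbours at Hamming distance one, and these neighbours form a tripod. ∎

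#### 3.3.2 Frames

For the computational results we need a space in which every point can carry information that the other points do not reveal.

Let $M\ge3$ and consider the edges of the solid cube $[0,1]^M$. For each direction $j$, number the edges in that direction $1,\dots,2^{M-1}$. On edge number $s$, place two points, called *twins*, with $j$-th coordinates
$$\frac{2s-1}{2^M+1}\qquad\text{and}\qquad\frac{2s}{2^M+1}.$$
We say that these points have direction $j$. The *frame* $K_M$ is the resulting set of $M2^M$ points. It has the following property.

$(*)$ If $p$ has direction $j$, no other point of $K_M$ has the same $j$-th coordinate as $p$.

**Lemma 3.4:** *The frame $K_M$ is mobile and contains a tripod.*

**Proof:** The *hub* of a directed edge is the pair of its twins, in the order of travel.

Consider a pair $\langle z,y\rangle$ that is not a hub, and let $j$ be the direction of $y$. Then $z_j$ lies outside the closed interval spanned by the $j$-th coordinates of $y$ and its twin. Name these two twins $x,x'$ so that $x_j$ is the nearer to $z_j$. They agree on all other coordinates, so $x\in(z,x')$ and
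$$\langle z,x\rangle\to\langle z,x'\rangle\to\langle x,x'\rangle. \tag{1}$$
Thus every pair reaches a hub. Reversing all pairs reverses all arcs and maps hubs to hubs, so every pair is also reached from a hub.

Now let $\langle x,x'\rangle$ be the hub of an edge directed into a vertex $v$, and let $y$ lie on another edge at $v$. Then $x'\in(x,y)$, so $\langle x,x'\rangle\to\langle x,y\rangle$. By (1), this pair reaches the hub of the second edge, directed away from $v$. We can therefore follow, from hub to hub, any walk in the cube that never immediately retraces an edge. Such a walk can turn back at $v$ by first going around a square at $v$ that avoids the incoming edge, which exists since $M\ge3$. Hence all hubs reach one another, and $K_M$ is mobile.

Finally, take three edges at the origin, and on each take the twin farther from the origin. If $x,y,z$ are these points in any order, the twin of $x$ lies in $(x,y)\cap(x,z)$. ∎

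A *copy* of $K_M$ is the image of an injective map $e:K_M\to\{0,1\}^m$ in which each issue is a non-decreasing function of a single coordinate. Such a map preserves betweenness, so it preserves arcs and tripods. Theorem 3.2 gives the following.

**Corollary 3.5:** *Every selective FMF aggregator on a copy of a frame is dictatorial.*

## 4 Spaces given by formulas

### 4.1 Motivation

We want a copy of a frame on which a given efficient scheme is selective. We attach to each point the solution of a separate search problem, so that producing an unreported point requires solving a new problem. These solutions must be written in additional issues, and arbitrary additional issues would destroy betweenness. Property $(*)$ lets us preserve it.

### 4.2 Constraints on the issues

Here $C$ is a 3-CNF formula, with at most three literals per clause, and all of its variables are issues.

**Theorem 4.1:** *Fix $n\ge2$.*

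*(a) If $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, then for every polynomial-size scheme $F$ there are infinitely many 3-CNF formulas $C$ with $|X(C)|=24$ for which $F_C$ is dictatorial or has a full manipulation.*

*(b) If $\mathrm{NP}\subseteq\mathrm{P/poly}$, then there is a polynomial-size scheme that is anonymous, Pareto and FMF.*

An anonymous aggregator on two or more points is not dictatorial, so the assumption in (a) is necessary.

Call a 3-CNF formula *normal* if each of its three-literal clauses contains both a positive and a negative literal. The usual translation of a circuit with AND and NOT gates into clauses, with one variable per gate, gives a normal formula with the same number of solutions. Let $\mathcal U_\ell$ be the set of normal formulas on $\ell\geq1$ variables that have exactly one solution. Regarding formulas as sets of clauses, we have $|\mathcal U_\ell|\le2^{O(\ell^3)}$. Let $K=K_3$, which has 24 points.

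**Lemma 4.2:** *Let $\varphi=(\varphi_p)_{p\in K}$ be formulas in $\mathcal U_\ell$, with solutions $u_p$. From $\varphi$ one can construct in polynomial time a 3-CNF formula $C_\varphi$ whose solutions form a copy $e(K)$ of $K$. The evaluation $e(p)$ depends only on $p$ and $u_p$, and it contains $u_p$ in a fixed block of issues.*

**Proof:** The coordinates of the points of $K$ are multiples of $1/9$. For each direction $j$, introduce *marker* issues $s^j_0,\dots,s^j_8$. For each $p\in K$, introduce a block $U_p$ of $\ell$ issues. If $p$ has direction $j$ and $p_j=t/9$, write $s_p^-=s^j_{t-1}$ and $s_p^+=s^j_t$.

Define $e(x)$ by setting $s^j_t=1$ exactly when $x_j>t/9$ and, for $p$ of direction $j$,
$$U_p=\begin{cases}0^\ell& x_j<p_j,\\ u_p& x_j=p_j,\\ 1^\ell& x_j>p_j.\end{cases}$$
Every issue is a non-decreasing function of one coordinate, and the markers determine $x$. So $e(K)$ is a copy. By $(*)$, the middle case occurs only when $x=p$. This proves the last sentence of the lemma.

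Define the literals $\lambda(k,0)=\neg s^k_0$ and $\lambda(k,1)=s^k_8$. The formula $C_\varphi$ has the following clauses.

1. For each $p$ and each issue $u$ of $U_p$: $\ s_p^+\Rightarrow u$ and $u\Rightarrow s_p^-$.
2. For each $p$ and each $k$ other than its direction: $\ (s_p^-\wedge\neg s_p^+)\Rightarrow\lambda(k,p_k)$.
3. For each $v\in\{0,1\}^3$: $\ \neg\lambda(1,v_1)\vee\neg\lambda(2,v_2)\vee\neg\lambda(3,v_3)$.
4. For each $p$: the clauses of $\varphi_p$ on the variables $U_p$, with $\neg s_p^-$ added to each clause that has only positive literals, and $s_p^+$ added to each clause that has only negative literals.

By normality, all clauses have at most three literals.

We check that $e(x)$ is a solution. For $p\ne x$, the issues $s_p^-$, $s_p^+$ and those of $U_p$ all have the same value. This satisfies the clauses of types 1 and 2 for $p$, and also those of type 4, each of which has literals of both signs. For $p=x$ we have $s_p^-=1$, $s_p^+=0$ and $U_p=u_p$, and these clauses hold by the definition of $e$. Type 3 holds because both $\lambda(j,0)$ and $\lambda(j,1)$ are false in the direction $j$ of $x$.

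Conversely, take any solution. By type 1, the markers of each direction form a non-increasing sequence. By type 3, one of these sequences is not constant, so $s_p^-=1$ and $s_p^+=0$ for some $p$. Types 1 and 2 then force every issue outside $U_p$ to agree with $e(p)$. Type 4 forces $U_p=u_p$. ∎

The next proof uses a covering argument of the kind used by Ko [Ko83] and by Krajíček, Pudlák and Takeuti [KPT91]. It also uses the following consequence of the Valiant–Vazirani theorem [VV86]: if polynomial-size circuits find the satisfying assignment of every circuit that has exactly one, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.

**Proof of Theorem 4.1:** Part (b) follows from Proposition 2.3, since feasibility of a partial evaluation is an NP question.

For (a), it suffices by Corollary 3.5 to show that for infinitely many $\ell$ there is a $\varphi\in\mathcal U_\ell^K$ for which $F_{C_\varphi}$ is selective. Suppose not. Then for every large $\ell$ and every $\varphi\in\mathcal U_\ell^K$, there are a profile $\mathbf p\in K^n$ and a point $p$ not occurring in $\mathbf p$ such that
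$$F_{C_\varphi}\big(e(p^1),\dots,e(p^n)\big)=e(p). \tag{2}$$

Let $V\subseteq\mathcal U_\ell$ be any non-empty set, and draw $\varphi$ uniformly from $V^K$. For some fixed choice of $\mathbf p$ and $p$, equation (2) holds with probability at least $\delta=24^{-n-1}$. By averaging, we can fix all the formulas other than $\varphi_p$ so that (2) holds for at least a fraction $\delta$ of the formulas $\varphi_p\in V$.

By Lemma 4.2, the profile in (2) is now fixed. Consider the circuit that has this profile and the fixed formulas built in. On input $\varphi_p$, it constructs $C_\varphi$, runs $F$, and outputs the block $U_p$ of the result. It solves at least a fraction $\delta$ of $V$. Its size is bounded by a polynomial in $\ell$ that does not depend on $V$.

Start with $V=\mathcal U_\ell$, remove the solved formulas, and repeat. After $O(\ell^3/\delta)$ rounds no formula remains. Running all these circuits and checking their outputs solves every formula of $\mathcal U_\ell$ in polynomial size. Hence $\mathrm{NP}\subseteq\mathrm{P/poly}$. ∎

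### 4.3 Constraints with auxiliary variables

Now $X(C)$ is the projection onto the issues of the solutions of a 3-CNF formula $C$. In this language, the dictatorial space can be prescribed in advance. For example, it can be the space of the doctrinal paradox.

**Theorem 4.3:** *Fix $n\ge2$, $m\ge3$ and a non-empty $Y\subseteq\{0,1\}^m$. If $\mathrm P\ne\mathrm{NP}$, then for every polynomial-time FMF scheme $F$ for 3-CNF formulas with auxiliary variables, there is a $C$ with $X(C)=Y$ for which $F_C$ is dictatorial.*

We use the following theorem [AA96, BKS95, Ogi95]. Suppose that for some fixed $k$, a polynomial-time algorithm, given any $k$ formulas, outputs a subset of $\{1,\dots,k\}$ different from the set of indices of the satisfiable ones. Then $\mathrm P=\mathrm{NP}$.

**Proof:** Suppose that $F$ is dictatorial on no description of $Y$. We are given $2^m$ formulas $\varphi_x$, indexed by $x\in\{0,1\}^m$, and we may assume that their variables are disjoint. Construct a 3-CNF formula $C$ with auxiliary variables which says, for every $x$, that if the issues equal $x$ then $\varphi_x$ holds. Then
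$$X(C)=\{x:\varphi_x\text{ is satisfiable}\}.$$
Run $F$ on $C$ and on each of the $2^{mn}$ profiles of the full cube, stopping each run at the time bound of $F$. There are three cases.

- The run on some profile $\mathbf x$ does not return an entry of $\mathbf x$. Then $X(C)\ne\{x^1,\dots,x^n\}$, since $F$ returns a feasible point on every feasible profile.
- The runs define a selective aggregator on the cube that has a full manipulation. Then $X(C)\ne\{0,1\}^m$.
- The runs define a selective FMF aggregator on the cube. It is dictatorial by Corollary 3.3, and so is its restriction to $Y$. Then $X(C)\ne Y$.

Since $m$ and $n$ are fixed, we find in polynomial time a set different from $X(C)$. Hence $\mathrm P=\mathrm{NP}$. ∎

Let $\Gamma$ be a finite set of Boolean relations that includes the constants $\{0\}$ and $\{1\}$. A *$\Gamma$-formula* is a conjunction of constraints from $\Gamma$, possibly with auxiliary variables. Call $\Gamma$ *Schaefer* if its relations are all Horn, all dual Horn, all affine, or all definable by 2-CNF formulas. Schaefer [Sch78] proved that in these cases satisfiability of $\Gamma$-formulas is in P, and that otherwise every Boolean relation is defined by a $\Gamma$-formula.

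**Corollary 4.4:** *If $\Gamma$ is Schaefer, then $\Gamma$-formulas have a polynomial-time scheme that is anonymous, Pareto and FMF. Otherwise, unless $\mathrm P=\mathrm{NP}$, every polynomial-time FMF scheme for $\Gamma$-formulas is dictatorial on some description of each space with at least three issues.*

**Proof:** In the first case, apply Proposition 2.3, using the constants to express partial evaluations. In the second, replace each clause of a 3-CNF formula by a fixed $\Gamma$-formula that defines it. This turns a scheme for $\Gamma$-formulas into one to which Theorem 4.3 applies. ∎

The positive half parallels de Haan's observation on the ranked agenda rule [dH18, Theorem 6].

### 4.4 Examples

In this subsection we assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

#### 4.4.1 Social welfare

The cost of an outcome $z$ is $\sum_i d(x^i,z)$, where $d$ is the Hamming distance. An FMF aggregator can minimize the cost exactly [DF12, Theorem 4.3]. The efficient rule of subsection 1.3 is within a factor $2$ of the minimum, by the triangle inequality. Imposing both requirements is much more costly.

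**Claim 4.5:** The best approximation ratio of a polynomial-size FMF scheme for 3-CNF formulas is exactly $n-1$.

**Proof:** Take a formula on which the scheme is dictatorial, as given by Theorem 4.1. Let the dictator report $x$ and all others report $y\ne x$. The cost is $(n-1)d(x,y)$, while $y$ costs $d(x,y)$. Conversely, a dictatorship attains this ratio, since for every $z$,
$$\sum_{i\ge2}d(x^i,x^1)\le(n-1)d(x^1,z)+\sum_{i\ge2}d(x^i,z)\le(n-1)\sum_i d(x^i,z).\qquad∎$$

#### 4.4.2 Choosing a committee

Choosing $k$ of $m$ candidates admits an efficient anonymous aggregator that is even free of Hamming manipulations [DF12, Claim 5.8]. Suppose that the committee must also include a member of each of several given groups.

**Claim 4.6:** Every polynomial-size FMF scheme for this problem is dictatorial on infinitely many instances with 24 feasible committees, even if the groups have size at most three.

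**Proof:** Given a 3-CNF formula on $k$ variables, take its $2k$ literals as candidates. The groups are the clauses and the pairs of opposite literals. Feasible committees of size $k$ correspond to solutions, and this bijection preserves betweenness in both directions. Apply Theorem 4.1. ∎

#### 4.4.3 A space known in advance

Let $Z_k$ consist of all pairs $(C,x)$, where $C$ is the indicator vector of a set of clauses with at most three literals on $k$ variables, and $x$ satisfies these clauses. This is one explicit space with $O(k^3)$ issues.

**Claim 4.7:** No polynomial-size family of circuits computes an anonymous Pareto FMF aggregator on every $Z_k$.

**Proof:** When all voters report the same $C$, the Pareto property preserves $C$. Such a family would therefore give a polynomial-size anonymous FMF scheme for 3-CNF formulas, contradicting Theorem 4.1. ∎

## 5 Random spaces

### 5.1 Main result

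The spaces of Section 4 were constructed to be hard. We now show that near-dictatorship is forced on typical sparse spaces, with no complexity assumption.

Let $X$ contain each point of $\{0,1\}^m$ independently with probability $\rho$. A *$q$-query procedure* $A$, where $q\geq1$, assigns to each profile of the cube a decision tree of depth at most $q$. Its nodes ask whether a point is feasible, and its leaves are labelled by points of the cube. We write $A^X(\mathbf x)$ for the output when the answers come from $X$. Running time is not restricted.

The designer may choose the procedure after seeing $X$. Some limit is needed, since a procedure containing a table of $X$ needs no queries. We let her choose from a very large family that is fixed before $X$ is drawn.

**Theorem 5.1:** *For every $n\ge2$ there are constants $c,B>0$ with the following property. Let $R=2^{cm}$, let $1/R\le\rho\le1$, and let $\mathcal A$ be a family of at most $2^R$ procedures. With probability tending to $1$ as $m\to\infty$, uniformly in $\rho$ and $\mathcal A$, both of the following hold.*

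*(a) The anonymous Pareto FMF aggregator $f_\omega$ on $X$, with equal weights, is computed by one fixed procedure with $\lceil2m/\rho\rceil$ queries.*

*(b) If a $q$-query procedure in $\mathcal A$ computes a Pareto FMF aggregator $f$ on $X$, then some voter $i$ has $f(\mathbf x)=x^i$ on all but a fraction $Bq\rho$ of the profiles in $X^n$.*

For example, $\mathcal A$ can consist of all programs of length at most $R/2$, each cut off after $q$ queries, for every $q\le R$. For any fixed $0<\gamma\le c$ and $\rho=2^{-\gamma m}$, part (b) then says that every Pareto FMF aggregator with polynomial-size circuits is exponentially close to a dictatorship, even if the circuits have gates that test membership in $X$. The Pareto property is needed here, because a program may contain a feasible point and always return it.

**Proof of (a):** For each subcube and each point $v$ in it, list the subcube by distance from $v$, breaking ties lexicographically. There are $4^m$ lists. Put $L=\lceil2m/\rho\rceil$. The probability that some list begins with $L$ infeasible points is at most $4^m(1-\rho)^L\le4^me^{-2m}$, which tends to $0$. To compute $f_\omega(\mathbf x)$, scan the list for $\operatorname{box}(\mathbf x)$ and $\operatorname{maj}(\mathbf x)$ until a feasible point appears. The list contains one, namely $x^1$. ∎

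For (b), we place a random copy of a frame in the cube and show that the procedure is usually selective and FMF on it.

### 5.2 Random copies of a frame

Let $M=2n+2^{2n}$, $K=K_M$ and $r=|K|$. Index the last $2^{2n}$ coordinates by the vectors $b\in\{0,1\}^{2n}$. For $s=1,\dots,2n$, choose a point $a^s\in K$ of direction $s$ whose coordinate with index $b$ equals $b_s$, for every $b$.

Let $H$ be the finite set of functions $K\to\{0,1\}$ of the form $x\mapsto\mathbf 1[x_j>\theta]$, with $\theta\in\mathbb R$. It includes both constants. Draw $h\in H$ by first choosing $b\in\{0,1\}^{2n}$ uniformly, and then choosing uniformly among the functions with $(h(a^1),\dots,h(a^{2n}))=b$. Such a function exists for every $b$, by the choice of the points $a^s$. Every member of $H$ has positive probability. Denote the least of these probabilities by $1-\beta$, so that $1/2\le\beta<1$.

Draw $h_1,\dots,h_m$ independently, and put $\tau(x)=(h_1(x),\dots,h_m(x))$. If $\tau$ is injective, then $\tau(K)$ is a copy of $K$.

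**Lemma 5.2:**

*(i) The points $\tau(a^1),\dots,\tau(a^{2n})$ are independent and uniform in the cube.*

*(ii) A fixed point lies in $\operatorname{box}(\tau(K))$ with probability at most $\beta^m$.*

*(iii) For each $p\in K$, any guess of $\tau(p)$ made from the values $(\tau(x))_{x\ne p}$ is correct with probability at most $\beta^m$.*

**Proof:** Part (i) holds by construction. For (ii), a point $z$ is outside the box as soon as some $h_t$ is the constant $1-z_t$. For (iii), property $(*)$ gives two functions in $H$ that differ only at $p$. A guess of $h(p)$ from the other values is wrong for one of them, so it succeeds with probability at most $\beta$. The issues are independent, so the best probability of guessing all of them is the product of the best probabilities for each. ∎

Put $T=\lceil R^{2r+4}\rceil$, and choose $0<c<1$ so small that $T^3\beta^m\to0$. From now on $m$ is large.

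Fix a $q$-query procedure $A$. We may assume $q\le R$, since otherwise (b) is trivial for $B\ge1$. Put $Q=r^n(q+1)$, so that $Q\le T$. For every profile $\mathbf x$ of the cube, define
$$g(\mathbf x)=A^{X\cup\{x^1,\dots,x^n\}}(\mathbf x).$$
On $X^n$, this function agrees with $A^X$. For $\mathbf p\in K^n$, write $\tau\mathbf p$ for the profile $(\tau(p^1),\dots,\tau(p^n))$.

We need two lemmas whose failure probabilities survive a union bound over $\mathcal A$. Both use an auxiliary sample, as in the symmetrization argument of Vapnik and Chervonenkis [VC71]. The first compares an average over the cube with an average inside $X$.

**Lemma 5.3:** *Let $\sigma$ be either the tuple $(\tau(x))_{x\in K}$ or a uniform profile of the cube, and let $k\le r$ be its length. Let $\Lambda(X,\sigma)\in\{0,1\}$ be computed from $\sigma$ by a fixed algorithm that makes at most $Q$ queries to $X$, none of them at an entry of $\sigma$. Except with probability at most $4e^{-R^2/2}$ over $X$,*
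$$\Big|\,\mathbb E_\sigma[\Lambda]-\rho^{-k}\,\mathbb E_\sigma\big[\Lambda\cdot\mathbf 1[\sigma\subseteq X]\big]\Big|\le\rho .$$

**Proof:** Call $X$ *bad* if the inequality fails. Draw $\sigma_1,\dots,\sigma_T$ independently of each other and of $X$, and put
$$D=\frac1T\sum_{t=1}^T\Lambda(X,\sigma_t)\big(\rho^{-k}\mathbf 1[\sigma_t\subseteq X]-1\big).$$
Call the sample *separated* if its $kT$ entries are distinct and none of the $T$ computations of $\Lambda$ queries any of these entries. Let $E$ be the event that the sample is separated and $|D|>\rho/2$.

First fix a bad $X$. Two entries coincide with probability at most $\beta^m$. The same bound holds for a given query of one computation and a given entry of another tuple. This follows from Lemma 5.2(ii) and (iii), or from $2^{-m}\le\beta^m$ for uniform profiles. So separation fails with probability at most $T^2(r^2+rQ)\beta^m=o(1)$. Also $|\mathbb E D|>\rho$ and $\operatorname{Var}D\le\rho^{-2k}/T$. By Chebyshev's inequality, $|D|\le\rho/2$ with probability at most $4/R^2$. Hence $\Pr[E\mid X]\ge1/2$.

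Next fix the sample and the part of $X$ outside its entries. These determine whether the sample is separated, since each computation can be followed until it first queries an entry. If the sample is separated, they also determine all the values $\Lambda(X,\sigma_t)$. The events $\sigma_t\subseteq X$ are then independent, each of probability $\rho^k$. By Hoeffding's inequality,
$$\Pr[E]\le2\exp\big(-T\rho^{2k+2}/2\big)\le2e^{-R^2/2}.$$
The lemma follows from $\Pr[X\text{ is bad}]\le2\Pr[E]$. ∎

Say that $\tau$ *discovers* a point $z$ if, for some $\mathbf p\in K^n$, we have $z=g(\tau\mathbf p)\in X\cap\operatorname{box}(\tau\mathbf p)$ and $z$ is not an entry of $\tau\mathbf p$.

**Lemma 5.4:** *Except with probability at most $2^{1-R^2}$ over $X$, the probability that $\tau$ discovers a point is at most $12Q\rho$.*

**Proof:** Draw $\tau_1,\dots,\tau_T$ independently. Compute all the values $g(\tau_t\mathbf p)$, and query each value as well. This takes at most $QT$ queries to $X$. Let $E$ be the event that they find at least $6QT\rho$ distinct members of $X$.

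For fixed $\tau_1,\dots,\tau_T$, each new query succeeds with probability $\rho$, independently of the past. So the number of members found is dominated by a binomial variable with mean $QT\rho$. Chernoff's bound gives $\Pr[E]\le2^{-6QT\rho}\le2^{-R^2}$.

Now fix an $X$ for which the probability of a discovery exceeds $12Q\rho$. By Chebyshev's inequality, with probability $1-o(1)$ at least $6QT\rho$ of the maps $\tau_t$ discover a point. By Lemma 5.2(ii), except with probability $T^2r^n\beta^m=o(1)$, no value $g(\tau_s\mathbf p)$ lies in $\operatorname{box}(\tau_t(K))$ for $s\ne t$. In that case different maps discover different points. Thus $\Pr[E\mid X]\ge1/2$, and the lemma follows. ∎

### 5.3 Proof of the lower bound

**Proof of Theorem 5.1(b):** Put $Z=X\cup\tau(K)$. Say that $\tau$ *fails* if $A^Z(\mathbf x)\notin Z\cap\operatorname{box}(\mathbf x)$ for some $\mathbf x\in\tau(K)^n$, or if two profiles in $\tau(K)^n$ form a full manipulation of $A^Z$. Failure can be decided with at most $Q$ queries to $X$, all outside $\tau(K)$.

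For each $A\in\mathcal A$, apply Lemma 5.4. Also apply Lemma 5.3 to the indicator of failure, and to the $n$ indicators $\mathbf 1[g(\mathbf x)\ne x^i]$ on uniform profiles. All these conclusions hold together except with probability at most
$$2^R\cdot4(n+2)e^{-R^2/2}=o(1).$$
With probability $1-o(1)$ we also have $|X|\ge\rho2^m/2$. Fix an $X$ with all these properties, and an $A\in\mathcal A$ that computes a Pareto FMF aggregator $f$ on $X$.

We bound three events over the choice of $\tau$.

- *The map fails.* No map with $\tau(K)\subseteq X$ fails, because then $Z=X$. By Lemma 5.3, failure has probability at most $\rho$.
- *The map discovers a point.* This has probability at most $12Q\rho$.
- *The map is not injective, or some computation of $g(\tau\mathbf p)$ queries or outputs a point $\tau(p)$ with $p$ not in $\mathbf p$.* Since $X$ is fixed, that computation depends only on $\tau\mathbf p$. By Lemma 5.2(iii), this event has probability at most $(r^2+rQ)\beta^m\le\rho$.

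Suppose that none of them occurs. Then $g=A^Z$ on $\tau(K)^n$, since the two computations receive the same answers. So each value $g(\tau\mathbf p)$ lies in $Z\cap\operatorname{box}(\tau\mathbf p)$. It is neither an unreported point of $X$ nor an unreported point of $\tau(K)$. Thus $g$ restricts to a selective FMF aggregator on the copy $\tau(K)$, and by Corollary 3.5 this restriction is dictatorial. This happens with probability at least $1-\varepsilon$, where $\varepsilon=14Q\rho$.

It remains to show that the dictator is usually the same voter. Let $\pi_i$ be the probability that a uniform profile $\mathbf x$ of the cube has distinct entries and satisfies $g(\mathbf x)=x^i$. Then $\sum_i\pi_i\le1$. By Lemma 5.2(i), the profiles $(\tau(a^1),\dots,\tau(a^n))$ and $(\tau(a^{n+1}),\dots,\tau(a^{2n}))$ are independent and uniform. With probability at least $1-\varepsilon$, both have distinct entries and $g$ follows the same voter on both. Hence
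$$1-\varepsilon\le\sum_i\pi_i^2\le\max_i\pi_i .$$

Choose $i$ with $\pi_i\ge1-\varepsilon$. By Lemma 5.3, the number of profiles $\mathbf x\in X^n$ with $f(\mathbf x)\ne x^i$ is at most
$$(\varepsilon+\rho)(\rho2^m)^n\ \le\ 15Q\rho\cdot2^n|X|^n\ \le\ 30(2r)^n\,q\rho\,|X|^n .$$
This proves (b) with $B=30(2r)^n$. ∎

An anonymous aggregator agrees with a given voter on at most a fraction $\frac12+\frac1{2|X|}$ of the profiles. So, in the setting of Theorem 5.1, anonymous Pareto FMF aggregation requires $\Omega(1/\rho)$ queries. The direct search for a nearest neighbour is therefore optimal up to a factor $O(m)$.
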